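\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\allowdisplaybreaks[2]
\begin{document}

\title{Diagonally quadratic BSDE with oblique reflection and fully nonlinear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study diagonally quadratic BSDEs with oblique reflection of risk-sensitive type as the risk aversion tends to infinity, the switching costs vanish and the modes become dense. The terminal value is a bounded uniformly continuous functional of the Brownian path. For constant coefficients and a class of subadditive, possibly nonconvex, switching costs, we prove that at the critical scaling the initial values converge to the nonlinear expectation generated by a fully nonlinear second-order operator. In dimension one, a constant switching cost gives Peng's $G$-expectation with an explicit volatility interval, and a capped cost gives an operator which is neither convex nor concave. Conversely, every continuous degenerate elliptic function of the Hessian which vanishes at zero arises from explicit systems with a constant switching cost and affine modes. As an application, we extend the Barles--Soner limit to nonconvex transaction costs, including fixed fees, for bounded uniformly continuous functionals of the log-prices in the multi-asset Black--Scholes model.
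\end{abstract}

\textbf{MSC-classification}: 60H10, 93E20, 35B27, 60G65, 91G20.

\section{Introduction}
Let $W$ be a $d$-dimensional Brownian motion and $\mathcal I$ a finite set of modes. We are concerned with the reflected backward stochastic differential equation (RBSDE)
\begin{equation}\label{RBSDE}
\begin{cases}
Y_i(t)=\xi+\int_t^Tg_i(s,Z_i(s))ds-\int_t^TdK_i(s)-\int_t^TZ_i(s)dW(s),\quad t\in[0,T],\\
Y_i(t)\le\min\limits_{j\ne i}\{Y_j(t)+k_{i,j}\},\\
\int_0^T\Big(Y_i(s)-\min\limits_{j\ne i}\{Y_j(s)+k_{i,j}\}\Big)dK_i(s)=0,\quad i\in\mathcal I,
\end{cases}
\end{equation}
with the diagonally quadratic generator
\[
g_i(t,z)=l_i(t)+\frac1{2\e^2}|z-\mu_i(t)|^2 .
\]
Here $\xi$ is bounded, $l_i$ and $\mu_i$ are bounded predictable processes, $k_{i,i}=0$, and $k_{i,j}>0$ for $i\ne j$. After division by $\e^2$, this is the type of equation which Luo and Zhu \cite[Section 3]{LZ} attach to risk-sensitive switching. The risk aversion is $\e^{-2}$ and the drift in mode $i$ is $-\e^{-2}\mu_i$. We ask which evaluations of $\xi$ these equations produce when the risk aversion is large and switching is cheap. Although the modes do not act on the volatility, the answer involves fully nonlinear second-order operators.

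Obliquely reflected systems with Lipschitz generators were solved by Hu and Tang \cite{HT} and by Hamad\`ene and Zhang \cite{HZ}. Quadratic generators appear in Porchet et al.\ \cite{PTW} and in \cite{LZ}. If the modes are kept fixed, vanishing switching costs lead to the Bellman equation of these modes, see Evans and Friedman \cite{EF}. For \eqref{RBSDE} that equation is semilinear.

The closest results to ours concern hedging. Barles and Soner \cite{BS} found a nonlinear Black--Scholes equation in the limit of large risk aversion and small proportional transaction costs, and Hynd \cite{Hy} treated several assets. In both works the claim depends on the terminal prices. Related limits were obtained for exponential hedging on a time grid \cite{CD,DZ}, and for super-replication in binomial models with proportional \cite{Ku} or fixed \cite{BD} costs. All these limits are convex in the claim.

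We use the scaling of \cite{BS}, but allow nonconvex costs, such as the constant costs of switching theory. Throughout, $\xi$ is a bounded uniformly continuous functional of the path. For constant coefficients and subadditive costs with a mild continuity property, Theorem \ref{thm:main} identifies the limit of $Y(0)$ in every dimension. Theorem \ref{thm:constant} shows that, for $d=1$, a constant cost yields the $G$-expectation of Peng \cite{Pe}. It also shows that the limit can fail to be convex, so that in general it is not the value of a volatility control problem. Theorem \ref{thm:converse} is a converse: if the modes may be affine in $W$, then every equation $\partial_tu+G(\nabla^2u)=0$ with $G$ continuous, nondecreasing and $G(0)=0$ is reached. In particular, such equations of Isaacs type are limits of switching problems with one controller under the Wiener measure.

The proofs rest on two arguments. The first is an alternative for the ergodic cell problem: either there is a bounded switching cycle with arbitrarily small exponential cost, or there are smooth approximate subsolutions. Thus we never solve the cell problem, which is degenerate and nonlocal. The second is a doubling of variables whose penalty does not depend on the time grid. It handles path-dependent terminal values when the limit operator is merely continuous.

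Section 2 contains the setting and the main results. Subsections 2.1--2.3 treat the switching representation, the cell problem and a convergence criterion, and subsections 2.4--2.6 prove the three theorems. Section 3 gives the application to hedging.

\section{Scaling limits of diagonally quadratic BSDE with oblique reflection}
Let $(\mathcal F_t)_{t\ge0}$ be the augmented filtration of $W=(W(t))_{t\geq0}$. We fix $T>0$, an invertible $d\times d$ matrix $\sigma$ and $b\in\R^d$, and put $\Sigma=\sigma\sigma^\top$ and $X(t)=\sigma W(t)+bt$. We write
\begin{itemize}
\item $\mathbb S^d$ for the symmetric matrices with the usual order and the operator norm, and $A^\pm$ for the positive and negative parts of $A\in\mathbb S^d$;
\item $C_b^2$ for the $C^2$ functions which are bounded together with their first two derivatives;
\item $B_r(x)$ for the open ball, and $\mathcal T$ for the stopping times with values in $[0,T]$;
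\item $\mathcal R_\tau[\,\cdot\,]=\e^2\log E[\exp(\e^{-2}\,\cdot\,)|\mathcal F_\tau]$, which may take the value $+\infty$.
\end{itemize}
In a solution of \eqref{RBSDE}, $Y$ is bounded, continuous and adapted, $Z\cdot W$ is a BMO martingale, and each $K_i$ is continuous, adapted and nondecreasing with $K_i(0)=0$. The constants $c,C>0$ may change from line to line.

We first describe the limits. Let $\mathcal H:\R^d\times\mathbb S^d\to\R$ be continuous and nondecreasing in the matrix variable, with $\mathcal H(0,0)=0$. For bounded uniformly continuous $f$, the equation
\begin{equation}\label{PDE}
\partial_tv+\mathcal H(\nabla v,\nabla^2v)=0\quad\text{for }t<t'',\qquad v(t'',\cdot)=f,
\end{equation}
has a unique bounded uniformly continuous viscosity solution $v(t,\cdot)=P_{t''-t}f$. The maps $P_t$ preserve order and commute with translations and with the addition of constants. This follows from the comparison principle of \cite{GGIS} and Perron's method \cite[Section 4]{CIL}.

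Let $F$ be bounded and uniformly continuous on $C([0,T];\R^d)$. Following Peng \cite{Pe}, we iterate \eqref{PDE} along the grid $t_j=jT/m$. Let $u_m(x_0,\dots,x_m)$ be the value of $F$ at the linear interpolation of the points $(t_j,x_j)$, and set
\[
u_j(x_0,\dots,x_j)=P_{T/m}[u_{j+1}(x_0,\dots,x_j,\cdot)](x_j),\qquad \mathcal E^{\mathcal H}_m[F]=u_0(0),\qquad \mathcal E^{\mathcal H}[F]=\lim_{m\to\infty}\mathcal E_m^{\mathcal H}[F].
\]
The existence of the last limit is part of each theorem below. If $F(\omega)=f(\omega(T))$, then $\mathcal E^{\mathcal H}[F]=P_Tf(0)$.

In the first result the modes form a set $\Theta_\e\subset\R^d$, and the data are
\begin{equation}\label{data}
\xi=F(X),\qquad \mu_\theta=\sigma^\top\theta,\qquad l_\theta=-b\cdot\theta,\qquad k_{\theta,\theta'}=\e^2k\Big(\frac{\theta'-\theta}\e\Big).
\end{equation}
We impose the following conditions, where $\gamma>0$ is a constant.
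\begin{itemize}
\item[(A1)] $k:\R^d\to[0,\infty)$ vanishes exactly at $0$, $k(\zeta+\zeta')\le k(\zeta)+k(\zeta')$, and $k(\zeta)\le\gamma(1+|\zeta|)$.
\item[(A2)] For each $\delta>0$ there is $\eta>0$ such that $k(D\zeta)\le(1+\delta)k(\zeta)$ for all $\zeta$ and all diagonal matrices $D$ with $|D-I|\le\eta$.
\item[(A3)] $\Theta_\e=(I_\e)^d$, where $I_\e\subset\R$ is closed, $0\in I_\e$, and $\sup_{|p|\le R}\operatorname{dist}(p,I_\e)=o(\e)$ for every $R$.
\item[(A4)] $F$ is bounded and uniformly continuous on $C([0,T];\R^d)$ for the supremum norm.
\end{itemize}
For $\Gamma\in\mathbb S^d$ we define
\begin{gather}
\mathcal G_\Gamma[w](\rho)=\tfrac12\tr(\Sigma\Gamma)+\tfrac12\tr\big(\Gamma\Sigma\Gamma\nabla^2w(\rho)\big)+\tfrac12\big|\sigma^\top(\rho+\Gamma\nabla w(\rho))\big|^2,\notag\\
\mathcal W=\{w\in C_b^2(\R^d):\ w(\rho)\le w(\rho+\zeta)+k(\zeta)\text{ for all }\rho,\zeta\},\notag\\
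H(\Gamma)=\sup_{w\in\mathcal W}\ \inf_{\rho\in\R^d}\mathcal G_\Gamma[w](\rho).\label{H}
\end{gather}

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A4) hold and that each $\Theta_\e$ is finite. Then $H$ is finite, continuous and nondecreasing, and $H(0)=0$. RBSDE \eqref{RBSDE} with the data \eqref{data} has a unique solution $(Y^\e,Z^\e,K^\e)$, and
\[
\lim_{\e\to0}\ \max_{\theta\in\Theta_\e,\,|\theta|\le R}\big|Y^\e_\theta(0)-\mathcal E^H[F]\big|=0\qquad\text{for every }R>0 .
\]
\end{theorem}

\begin{remark}
Conditions (A1) and (A2) hold for norms, for $\kappa\mathbf 1_{\{\zeta\ne0\}}$, $\sum_l\kappa_l\mathbf 1_{\{\zeta_l\ne0\}}$ and $\kappa\wedge|\zeta|$ with $\kappa,\kappa_l>0$, for $|\zeta|^q$ with $0<q<1$, and for sums of these. By (A2), $k$ is continuous on each set where the signs of the coordinates are fixed, and hence Borel. In (A3) one may take $I_\e=\e^2\mathbb Z\cap[-1/\e,1/\e]$. For proportional costs, the cell problem behind \eqref{H} is that of \cite{BS,Hy}.
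\end{remark}

We next compute the limit for a constant switching cost. For $\kappa>0$, define $0<\underline\sigma_\kappa<1<\overline\sigma_\kappa$ by
\begin{equation}\label{band}
\max_{x\ge0}\Big\{\log\cosh(\overline\sigma_\kappa x)-\frac{x^2}2\Big\}=\kappa=\max_{0\le x<\pi/(2\underline\sigma_\kappa)}\Big\{\log\cos(\underline\sigma_\kappa x)+\frac{x^2}2\Big\}.
\end{equation}
These numbers are well defined, because each maximum increases continuously and strictly from $0$ to $\infty$ as its parameter moves away from $1$.

\begin{theorem}\label{thm:constant}
Let $\sigma=I$ and $\kappa>0$.
\begin{itemize}
\item[(i)] If $d=1$ and $k=\kappa\mathbf 1_{\{\zeta\neq0\}}$, then $H(\Gamma)=\frac12(\overline\sigma_\kappa^2\Gamma^+-\underline\sigma_\kappa^2\Gamma^-)$. Under (A4),
\[
\mathcal E^H[F]=\sup\Big\{E\Big[F\Big(\int_0^\cdot v(t)dW(t)\Big)\Big]:\ v\text{ predictable},\ \underline\sigma_\kappa\le v\le\overline\sigma_\kappa\Big\}.
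\]
\item[(ii)] If $d\ge1$ and $k=\kappa\mathbf 1_{\{\zeta\neq0\}}$, then $H$ is positively homogeneous and $H(\Gamma)\ge\frac\kappa d\tr\Gamma^+-\frac d\kappa\tr\Gamma^-$.
\item[(iii)] If $d=1$ and $k=\kappa\wedge|\zeta|$, then $H$ is neither convex nor concave, and neither is $\mathcal E^H$.
\end{itemize}
\end{theorem}

Finally, we prescribe the limit. Let $G:\mathbb S^d\to\R$ be given. The modes are now the finitely many pairs $i=(\theta,A)\in\R^d\times\mathbb S^d$ with entries in $\e^2\mathbb Z$ and $|\theta|+|A|+|G(A)|\le\e^{-1/2}$. With $T_\e=\inf\{t:|W(t)|>1/\e\}$, we set
\begin{equation}\label{data2}
\begin{gathered}
\xi=F(W),\qquad k_{i,j}=\e\quad(i\ne j),\\
\mu_i(t)=(\theta+AW(t))\mathbf 1_{\{t\le T_\e\}},\qquad l_i(t)=\big(G(A)-\tfrac12\tr A\big)\mathbf 1_{\{t\le T_\e\}}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:converse}
Suppose that (A4) holds and that $G$ is continuous and nondecreasing with $G(0)=0$. Then RBSDE \eqref{RBSDE} with the data \eqref{data2} has a unique solution, and $\max_i|Y_i^\e(0)-\mathcal E^G[F]|\to0$ as $\e\to0$.
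\end{theorem}

\begin{remark}
No convexity, growth or uniform ellipticity is required of $G$. The idea of letting a player choose a gradient and a Hessian comes from second-order BSDEs \cite{CSTV} and from the deterministic two-player games of Kohn and Serfaty \cite{KS}. Here the quadratic generator takes the place of the second player.
\end{remark}

\begin{remark}
We prove convergence of the initial values only, and we do not treat a general path-dependent volatility. We do not know whether $H$ is convex for a constant cost when $d\ge2$.
\end{remark}

\subsection{Representation by optimal switching}
\begin{definition}
For $\tau\le\tau'$ in $\mathcal T$, a strategy $a$ on $[\tau,\tau']$ consists of stopping times $\tau=\tau_0\le\dots\le\tau_N\le\tau'$, with $N$ deterministic, and bounded $\mathcal F_{\tau_j}$-measurable modes $\alpha_j$. We denote by $a(t)$ the last mode chosen up to time $t$. The loss of $a$ is
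\[
L^a(t)=\int_\tau^tl_{a(s)}(s)ds-\int_\tau^t\mu_{a(s)}(s)dW(s)+\sum_{j\ge1,\ \tau_j\le t}k_{\alpha_{j-1},\alpha_j}.
\]
We call $a$ a round trip if $\alpha_0=\alpha_N=0$.
\end{definition}

The next statement is of the kind proved in \cite{HT,LZ}. We include a proof because the term of $g_i$ which is linear in $z$ depends on the mode.

\begin{proposition}\label{prop:rep}
RBSDE \eqref{RBSDE} has a unique solution, and $Y_i(t)=\essinf\mathcal R_t[\xi+L^a(T)]$, where $a$ runs over the strategies on $[t,T]$ with $\alpha_0=i$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} The transform $U_i=\exp(\e^{-2}Y_i)$ leads to linear generators $f_i$ with $|f_i(t,u,v)|\le C(|u|+|v|)$, and to the constraints $U_i\le\exp(\e^{-2}k_{i,j})U_j$. Put $u_*=\exp(-\e^{-2}\|\xi\|_\infty-CT)$ and replace these constraints by
\[
U_i\le h_{i,j}(U_j),\qquad h_{i,j}(u)=u+\big(\exp(\e^{-2}k_{i,j})-1\big)(u\vee u_*).
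\]
We use the following case of the existence theorem of \cite{HZ}, after a change of sign. A system with Lipschitz generators $f_i(t,u_i,v_i)$ vanishing at zero, continuous increasing obstacles with $h_{i,j}(u)>u$, and bounded terminal values satisfying the constraints has a continuous square integrable solution $(U,V,\tilde K)$.

By comparison, $U_i\le1/u_*$. The process $\tilde K_i$ does not increase while $U_i=\min_jU_j$. By Tanaka's formula, $\min_jU_j$ is therefore a supersolution of the BSDE with generator $-C(|u|+|v|)$, and so $U_i\ge u_*$. Hence the truncation is inactive. It\^o's formula for $U_i^2$, in which the reflection term has the favourable sign, shows that $V\cdot W$ is BMO. Taking logarithms gives a solution of \eqref{RBSDE}.

\textbf{Step 2.} Take any solution and a strategy starting from $i$ at time $t$. The process
\[
\exp\big(\e^{-2}(Y_{a(s)}(s)+L^a(s)-Y_i(t))\big),\qquad s\in[t,T],
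\]
is the stochastic exponential of $\e^{-2}\int_t^\cdot(Z_a-\mu_a)dW$ multiplied by a nondecreasing factor which is at least $1$. The stochastic exponential of a continuous BMO martingale is uniformly integrable \cite{Ka}. Thus $Y_i(t)\le\mathcal R_t[\xi+L^a(T)]$.

Now switch whenever the current component meets its obstacle, to a mode attaining the minimum. The nondecreasing factor then equals $1$. Each switch lowers $Y_a$ by at least $\min_{i\neq j}k_{i,j}$. As $Y$ is continuous and $\mathcal I$ is finite, there are almost surely finitely many switches. Let $P^*$ be the measure given by the stochastic exponential of this rule, and let $\tau_N$ be the time of its $N$th switch, or $T$ if there is none. The strategy $a_N$ which stops switching after $\tau_N$ satisfies
\[
\mathcal R_t[\xi+L^{a_N}(T)]\le Y_i(t)+\e^2\log\big(1+CP^*(\tau_N<T|\mathcal F_t)\big),
\]
with $C$ independent of $N$, because $Y$ and the data are bounded. Letting $N\to\infty$ proves the representation. It determines $Y$, and hence $Z$ and $K$.
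\end{proof}

\subsection{The cell problem}
Assume (A1) and (A2), fix $\Gamma\in\mathbb S^d$ and $h\in\R$, and put $B=\sigma W$. A \emph{cycle} consists of stopping times $0\le\nu_1\le\dots\le\nu_N\le\nu$ and $\mathcal F_{\nu_j}$-measurable vectors $\zeta_j$. We require that $N$ is deterministic, that $\nu$ and $\sup_{t\le\nu}|W(t)|$ are bounded, and that each $\zeta_j$ takes finitely many values. With $\vartheta(t)=\sum_{\nu_j\le t}\zeta_j$, we set
\begin{align*}
\Lambda(\rho)={}&\tfrac12B(\nu)\cdot\Gamma B(\nu)-h\nu-\int_0^\nu(\rho+\vartheta)\cdot dB+\sum_jk(\zeta_j)+\gamma\big(1+|\rho+\vartheta(\nu)-\Gamma B(\nu)|\big),\\
\psi(\rho)={}&\inf_{\text{cycles}}E\big[e^{\Lambda(\rho)}\big].
\end{align*}
The integral is a finite sum, so $\Lambda(\rho)$ is a bounded random variable. We also note that if $h<H(\Gamma)$, then for some $w\in\mathcal W$,
\begin{equation}\label{strict}
\mathcal G_\Gamma[w](\rho)-h\ge c(1+|\rho|^2)\qquad\text{for all }\rho .
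\end{equation}
Indeed, for a suitable $w$ the left-hand side has a positive infimum, and it grows quadratically.

\begin{proposition}\label{prop:cell}
\begin{itemize}
\item[(i)] If $h<H(\Gamma)$, then $\psi(0)\ge1$.
\item[(ii)] If $h>H(\Gamma)$, then $\psi(0)=0$.
\item[(iii)] $H$ is finite, continuous and nondecreasing, and $H(0)=0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take $w$ as in \eqref{strict}. By It\^o's formula and the constraint in $\mathcal W$,
\[
\exp\Big(\tfrac12B(t)\cdot\Gamma B(t)-ht-\int_0^t\vartheta\cdot dB+\sum_{\nu_j\le t}k(\zeta_j)+w\big(\vartheta(t)-\Gamma B(t)\big)-w(0)\Big)
\]
is a bounded submartingale on $[0,\nu]$ which starts at a value at least $1$. Since $w(\rho)-w(0)\le\gamma(1+|\rho|)$, its final value is at most $e^{\Lambda(0)}$.

(ii) We suppose that $\psi(0)>0$ and show that $H(\Gamma)\ge h$.

\textbf{Step 1.} Adding a switch at time $0$ gives
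\begin{equation}\label{psi}
\psi(\rho)\le e^{k(\zeta)}\psi(\rho+\zeta).
\end{equation}
Hence $0<\psi<\infty$, and $\psi(\rho')\le e^{2\gamma}\psi(\rho)$ for $|\rho-\rho'|\le1$. Each function $E[e^{\Lambda(\cdot)}]$ is continuous. By Lindel\"of's theorem, $\psi$ is the infimum over a sequence of cycles. In particular, it is Borel.

Let $\nu_0=t\wedge\inf\{u:|W(u)|\ge1\}$. Wait until $\nu_0$, and then apply to the shifted Brownian motion that one of the first $n$ cycles which is best at the point $\rho-\Gamma B(\nu_0)$. This is again a cycle. Letting $n\to\infty$, we obtain
\[
\psi(\rho)\le E\big[e^{-h\nu_0}\Psi(B(\nu_0),\rho)\big],\qquad \Psi(x,\rho)=e^{\frac12x\cdot\Gamma x-\rho\cdot x}\psi(\rho-\Gamma x).
\]
For $0\le\chi\in C_c^\infty$, the function $f(x)=\int\chi(\rho)\Psi(x,\rho)d\rho$ is smooth, as the substitution $\rho'=\rho-\Gamma x$ shows. Applying It\^o's formula and letting $t\to0$ gives $\frac12\tr(\Sigma\nabla^2f(0))\ge hf(0)$. This says that $\mathcal L\psi\ge h\psi$ in the sense of distributions, where $J=\Gamma\Sigma$ and
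\[
\mathcal L\psi=\tfrac12\tr(\Gamma\Sigma\Gamma\nabla^2\psi)+J\rho\cdot\nabla\psi+V\psi,\qquad V(\rho)=\tfrac12\rho\cdot\Sigma\rho+\tfrac12\tr(\Sigma\Gamma).
\]
For smooth $w$ we have $\mathcal Le^w=\mathcal G_\Gamma[w]e^w$.

\textbf{Step 2.} We regularize $\psi$ without knowing that it is continuous. Let $0<\eta\le1$ and let $\chi$ be a smooth probability density supported in $B_\eta(0)$. Then $\psi*\chi$ satisfies \eqref{psi} and lies between $e^{-2\gamma}\psi$ and $e^{2\gamma}\psi$. Its derivatives are bounded by multiples of $\psi$. Integration by parts gives
\[
\mathcal L(\psi*\chi)(\rho)=\big((\mathcal L\psi)*\chi\big)(\rho)+\int\psi(\rho-y)\Big(\operatorname{div}(Jy\,\chi(y))+\big(V(\rho)-V(\rho-y)\big)\chi(y)\Big)dy .
\]
We choose $\chi$ by averaging along the linear flow, as in Alberti's lemma \cite{Am}. Let $\chi_u$ be the image of a smooth density $\chi_0$ under $e^{uJ}$, so that $\partial_u\chi_u+\operatorname{div}(Jy\,\chi_u)=0$. Then $\chi=\frac\eta2\int_0^{2/\eta}\chi_udu$ satisfies $\|\operatorname{div}(Jy\,\chi)\|_{L^1}\le\eta$. It is supported in $B_\eta(0)$ if $\chi_0$ is supported close enough to $0$. For this choice,
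\[
(\mathcal L-h)(\psi*\chi)\ge-C\eta(1+|\rho|)\psi ,
\]
with $C$ independent of $\eta$. For a fixed smooth density $\bar\chi$ supported in $B_1(0)$, the growth of $V$ gives $(\mathcal L-h)(\psi*\bar\chi)\ge(c|\rho|^2-C)\psi$. Consequently
\[
w=\log(\psi*\chi+\eta\,\psi*\bar\chi)
\]
satisfies $\mathcal G_\Gamma[w]\ge h-C\eta$, with $C$ independent of $\eta$. It also satisfies the constraint in $\mathcal W$, and its first two derivatives are bounded.

\textbf{Step 3.} It remains to make $w$ bounded. Let $\varphi\in C_b^2(\R)$ with $0\le\varphi'\le1$ and $|\varphi''|\le1$. Then $\varphi\circ w\in\mathcal W$, and $\mathcal G_\Gamma[\varphi\circ w]\ge h$ outside a ball which does not depend on $\varphi$. Take $\varphi$ equal to the identity on a neighbourhood of the image of this ball under $w$. We get $H(\Gamma)\ge h-C\eta$, and we let $\eta\to0$.

(iii) The choice $w=0$ gives $H(\Gamma)\ge\frac12\tr(\Sigma\Gamma)$, and $H(0)=0$ is clear. For $w\in\mathcal W$, a maximum point of $w(\rho)-|\rho|^2$ satisfies $|\rho|^2\le\gamma(1+|\rho|)$, $\nabla w=2\rho$ and $\nabla^2w\le2I$. Thus $H(\Gamma)\le C(1+|\Gamma|^2)$.

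Inequality \eqref{strict} survives a small change of $\Gamma$, so $H$ is lower semicontinuous. If $h>H(\Gamma)$, then by (ii) some cycle has $E[e^{\Lambda(0)}]<1$. This remains true for $\Gamma'$ near $\Gamma$, and then $H(\Gamma')\le h$ by (i). Hence $H$ is continuous.

Finally, let $A\ge0$. Replacing $\Gamma$ by $\Gamma-A$ increases $\Lambda(0)$ by at most
\[
\gamma|AB(\nu)|-\tfrac12B(\nu)\cdot AB(\nu)\le\tfrac12\gamma^2|A| .
\]
This preserves the property $\psi(0)=0$. By (i) and (ii), $H(\Gamma-A)\le H(\Gamma)$.
\end{proof}

\subsection{A convergence criterion}
We consider a family of switching problems indexed by $\e$, each having a mode $0$ with $\mu_0=0$ and $l_0=0$. In this subsection the set of modes may be infinite, and the costs may be nonnegative adapted processes, with $k_{i,i}=0$, evaluated at the switching times. Put
\[
\overline Y^\e(\tau)=\essinf_{a:\ \alpha_0=0}\mathcal R_\tau[F(X)+L^a(T)],\qquad \underline Y^\e(\tau)=\essinf_a\mathcal R_\tau[F(X)+L^a(T)].
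\]
In order to cover Section 3, we fix $\beta\in\{0,1\}$. We let $s(x)=x$ if $\beta=0$, and $s(x)=(e^{x_l}-1)_{l\le d}$ if $\beta=1$. Given $\hat x,p\in\R^d$, $\Gamma\in\mathbb S^d$ and $h\in\R$, we write
\[
Q(x)=p\cdot s(x-\hat x)+\tfrac12s(x-\hat x)\cdot\Gamma s(x-\hat x),\qquad \Xi^a(t)=L^a(t)+Q(X(t))-Q(X(\tau))-h(t-\tau).
\]
A pair $\tau\le\tau'$ in $\mathcal T$ is called \emph{$r_0$-local} if, on $\{\tau<\tau'\}$, we have $|X-\hat x|\le r_0$ on $[\tau,\tau']$ and $|X|\le1/\e$ on $[0,\tau']$.

\begin{definition}
Let $G:\mathbb S^d\to\R$ be continuous and nondecreasing with $G(0)=0$. The family is consistent with $G$ if, for every $(\hat x,p,\Gamma,h)$, there is $r_0>0$ such that the following hold for every $\delta>0$ and all sufficiently small $\e$.
\begin{itemize}
\item[(C0)] $\mathcal R_\tau[L^a(T)]\ge-\delta$ for all $\tau\in\mathcal T$ and all strategies on $[\tau,T]$.
\item[(C1)] If $h>G(\Gamma)$, then every $r_0$-local pair admits a round trip with $\mathcal R_\tau[\Xi^a(\tau')]\le\delta$.
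\item[(C2)] If $h<G(\Gamma)$, then $\mathcal R_\tau[\Xi^a(\tau')]\ge-\delta$ for every $r_0$-local pair and every strategy.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:crit}
Suppose that (A4) holds and that the family is consistent with $G$. Let $\mathcal H(p,A)=G(A-\beta\diag p)$. Then $\mathcal E^{\mathcal H}[F]$ exists, and it is the limit of $\overline Y^\e(0)$ and of $\underline Y^\e(0)$ as $\e\to0$.
\end{proposition}

\begin{proof}
We adapt the half-relaxed limits of Barles and Perthame, see \cite[Section 6]{CIL}.

\textbf{Step 1.} Fix $M>\sup|F|$. By (C0) and the strategy $a\equiv0$, we have $-M\le\underline Y^\e\le\overline Y^\e\le M$ for small $\e$. Both equal $F(X)$ at time $T$. For $\tau\le\tau'$,
\begin{align}
\overline Y^\e(\tau)&\le\mathcal R_\tau[L^a(\tau')+\overline Y^\e(\tau')]\quad\text{for every round trip $a$ on $[\tau,\tau']$},\label{D1}\\
\underline Y^\e(\tau)&\ge\essinf_a\mathcal R_\tau[L^a(\tau')+\underline Y^\e(\tau')].\label{D2}
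\end{align}
The second inequality is the tower property. For the first, note that strategies can be pasted on events of $\mathcal F_{\tau'}$. Hence $\overline Y^\e(\tau')$ is a decreasing limit of values of strategies, all at most $M$. We concatenate these with $a$ and use dominated convergence. Pasting also shows that the values at two stopping times agree on the event where these times agree.

\textbf{Step 2.} Fix $r>0$ and $m\ge1$, and put $t_j=jT/m$ for $j\le m$ and $t_{m+1}=T$. We call $X$ \emph{slow} up to $\tau$ if $|X(t)-X(t_i)|<r$ whenever $t_i\le t\le t_{i+1}\wedge\tau$. For $j\le m$, $\mathbf x=(x_0,\dots,x_j)$, $t\le t_{j+1}$ and $x\in\R^d$, let $\Omega_{\tau,\delta}$ be the event that $X$ is slow up to $\tau$ and
\[
\big|(X(t_0),\dots,X(t_j),\tau,X(\tau))-(\mathbf x,t,x)\big|<\delta .
\]
With the convention that the essential supremum over a null set is $-\infty$, define the numbers
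\[
\overline v_j(\mathbf x;t,x)=(-M)\vee\inf_{\delta>0}\ \sup_{\e<\delta,\ t_j\le\tau\le t_{j+1}}\ \esssup_{\Omega_{\tau,\delta}}\overline Y^\e(\tau),\qquad\overline u_j(\mathbf x)=\overline v_j(\mathbf x;t_j,x_j).
\]
These functions are upper semicontinuous and bounded by $M$, and $\overline v_j=-M$ for $t<t_j$. We define $\underline v_j$ and $\underline u_j$ symmetrically, as lower limits of $\underline Y^\e$ truncated at $M$.

Fix $j<m$ and $\mathbf x$, and write $\overline v=\overline v_j(\mathbf x;\cdot)$ and $\overline u=\overline u_{j+1}(\mathbf x,\cdot)$. Let $\phi$ be smooth, and let $\overline v-\phi$ have a local maximum at $\hat z=(\hat t,\hat x)\in(-\infty,t_{j+1}]\times B_r(x_j)$. We claim that
\begin{equation}\label{sub}
\big(\partial_t\phi+\mathcal H(\nabla\phi,\nabla^2\phi)\big)(\hat z)\ge0\qquad\text{if }\hat t<t_{j+1}\text{ or }\overline v(\hat z)>\overline u(\hat x).
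\end{equation}
If $\overline v(\hat z)=-M$, then $\hat t<t_{j+1}$ and $\phi$ has a local minimum at $\hat z$, which gives \eqref{sub}. So let $\overline v(\hat z)>-M$ and suppose that \eqref{sub} fails. Take $p=\nabla\phi(\hat z)$, $\Gamma=\nabla^2\phi(\hat z)-\beta\diag p+\eta I$ with $\eta>0$ small, and $h$ such that $G(\Gamma)<h<-\partial_t\phi(\hat z)$. For large $C$, the function
\[
\tilde\phi(t,x)=\overline v(\hat z)+Q(x)+\partial_t\phi(\hat z)(t-\hat t)+C(t-\hat t)^2
\]
touches $\overline v$ strictly from above at $\hat z$.

Let $O=(\hat t-r_1,\hat t+r_1)\times B_{r_1}(\hat x)$. We take $r_1\le r_0$ so small that $\overline B_{r_1}(\hat x)\subset B_r(x_j)$, and that $\partial_t\tilde\phi\le-h$ and the strict touching hold on $\overline O$. If $\hat t<t_{j+1}$, we also require $\hat t+r_1<t_{j+1}$. Otherwise we require $\overline u<\tilde\phi(t_{j+1},\cdot)$ on $\overline B_{r_1}(\hat x)$.

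By compactness and the definitions of $\overline v$ and $\overline u$, there are $\delta,\delta'>0$ with the following property. For $\e<\delta'$ and every stopping time $\tau'$ in $[t_j,t_{j+1}]$,
\begin{equation}\label{exit}
\overline Y^\e(\tau')\le\tilde\phi(\tau',X(\tau'))-3\delta
\end{equation}
on the event that $X$ is slow up to $\tau'$, that $|(X(t_0),\dots,X(t_j))-\mathbf x|<\delta'$, and that $(\tau',X(\tau'))$ belongs to $\partial O\cup(\overline O\cap\{t=t_{j+1}\})$.

On the other hand, for arbitrarily small $\delta''$ there are $\e<\delta''$, a stopping time $\tau$ in $[t_j,t_{j+1}]$, and a non-null event $\Omega'\in\mathcal F_\tau$ on which $\overline Y^\e(\tau)>\tilde\phi(\tau,X(\tau))-\delta$. Here $\Omega'$ is contained in the event $\Omega_{\tau,\delta''}$ associated with $(\mathbf x,\hat z)$. On $\Omega'$, let $\tau'$ be the minimum of $t_{j+1}$ and the first exit time of $(t,X(t))$ from $O$ after $\tau$. Elsewhere let $\tau'=\tau$. For small $\delta''$ this pair is $r_0$-local and \eqref{exit} holds on $\Omega'$. Then \eqref{D1} and (C1) give $\overline Y^\e(\tau)\le\tilde\phi(\tau,X(\tau))-2\delta$ on $\Omega'$. This contradiction proves \eqref{sub}.

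\textbf{Step 3.} We show that
\begin{equation}\label{term}
\overline v_j(\mathbf x;t_{j+1},x)\le\overline u_{j+1}(\mathbf x,x)\qquad\text{for }x\in B_r(x_j).
\end{equation}
If this fails at $x^*$, then $\overline u<\overline v(t_{j+1},x^*)$ on some ball $\overline B_{r_1}(x^*)\subset B_r(x_j)$. Let $\phi=3M|x-x^*|^2/r_1^2+C(t_{j+1}-t)$, with $C$ so large that $\partial_t\phi+\mathcal H(\nabla\phi,\nabla^2\phi)<0$ on this ball. A maximum point $\hat z$ of $\overline v-\phi$ on $(-\infty,t_{j+1}]\times\overline B_{r_1}(x^*)$ satisfies $\overline v(\hat z)\ge\overline v(t_{j+1},x^*)+\phi(\hat z)$. Hence $\hat x\in B_{r_1}(x^*)$ and $\overline v(\hat z)>\overline u(\hat x)$, which contradicts \eqref{sub}.

Thus $\overline v_j(\mathbf x;\cdot)$ is a viscosity subsolution of the equation in \eqref{PDE} on $(-\infty,t_{j+1})\times B_r(x_j)$, and it satisfies \eqref{term}. The same argument applies with all inequalities reversed and with \eqref{D2} and (C2) in place of \eqref{D1} and (C1). It shows that $\underline v_j(\mathbf x;\cdot)$ is a supersolution there, and that $\underline v_j(\mathbf x;t_{j+1},x)\ge\underline u_{j+1}(\mathbf x,x)$.

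\textbf{Step 4.} Fix $\eta>0$ and put $\alpha=2M/r^2$. Let $|x'-y'|\le r$ and $\Delta=t''-t'>0$. Let $u$ be upper semicontinuous on $(-\infty,t'']\times\overline B_r(x')$ and a subsolution in the interior. Let $v$ be lower semicontinuous on $(-\infty,t'']\times\overline B_r(y')$ and a supersolution in the interior. Suppose that $|u|,|v|\le M$, that $u(t,x)\le v(t,y)$ for $t<t'$, and that for some $e\ge0$,
\[
u(t'',x)-v(t'',y)\le\alpha|x-y|^2+e\qquad\text{on }B_r(x')\times B_r(y').
\]
We claim that there are $C_0,\Delta_0>0$, depending only on $\mathcal H,M,r,\eta$, such that for $\Delta\le\Delta_0$,
\begin{equation}\label{step}
u(t',x')-v(t',y')\le\alpha|x'-y'|^2+e+\eta\Delta+C_0\Delta^2 .
\end{equation}

Let $R(t,x)=|x|^2+N(t''-t)$ and $\varphi=2MR^2/r^4$, with $N$ chosen below, and let $\Delta_0=r^2/N$. For $t\in[t',t'']$ and $|x|\le r$ we have $R\le2r^2$ and
\[
\partial_t\varphi=-4MNR/r^4,\qquad|\nabla\varphi|+|\nabla^2\varphi|\le C_1R,\qquad C_1=2M(12+4r)/r^4 .
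\]
Suppose that the maximum of
\[
u(t,x)-v(t,y)-\alpha|x-y|^2-\varphi(t,x-x')-\varphi(t,y-y')-\eta(t''-t)
\]
exceeds $e$. Since $\varphi\ge2M$ for $|x|=r$, it is attained with $t\in[t',t'')$ and with $x,y$ in the open balls. We apply the parabolic theorem on sums \cite[Theorem 8.3]{CIL}. With $p=2\alpha(x-y)$, it provides $q\in\R$ and matrices $A_1\le A_2$ of norm at most $6\alpha$ such that
\[
q+\partial_t\varphi_1-\eta+\mathcal H(p+\nabla\varphi_1,A_1+\nabla^2\varphi_1)\ \ge\ 0\ \ge\ q-\partial_t\varphi_2+\mathcal H(p-\nabla\varphi_2,A_2-\nabla^2\varphi_2).
\]
Here the indices of $\varphi$, and of $R$ below, indicate evaluation at $(t,x-x')$ and $(t,y-y')$. All arguments of $\mathcal H$ lie in a compact set which depends only on $M$ and $r$. By uniform continuity, there is $C_2$ such that on this set
\[
|\mathcal H(p,A)-\mathcal H(p',A')|\le\eta/3+C_2(|p-p'|+|A-A'|).
\]
Since $\mathcal H(p,A_1)\le\mathcal H(p,A_2)$, we obtain
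\[
\eta\le2\eta/3+(C_1C_2-4MN/r^4)(R_1+R_2).
\]
This is impossible for $N=C_1C_2r^4/(4M)$. Hence the maximum is at most $e$, and \eqref{step} holds with $C_0=4MN^2/r^4$.

\textbf{Step 5.} Given $\eta>0$, choose $r$ such that $F$ differs by at most $\eta$ on paths at distance at most $4r$. Let $m\ge T/\Delta_0$ and $\Delta=T/m$. Consider $\mathbf x=(x_0,\dots,x_j)$ and $\mathbf y=(y_0,\dots,y_j)$ whose increments have norm at most $r$, and with $|x_i-y_i|\le r$ for $i<j$. We show by backward induction that
\begin{equation}\label{ind}
\overline u_j(\mathbf x)-u_j(\mathbf y)\le\alpha|x_j-y_j|^2+\eta+(m-j)(\eta\Delta+C_0\Delta^2).
\end{equation}
By the choice of $\alpha$, this is trivial if $|x_j-y_j|>r$. So let $|x_j-y_j|\le r$. For $j=m$, a slow path whose grid values are close to $\mathbf x$ lies within $4r$ of the interpolation of $\mathbf y$, and \eqref{ind} follows. For $j<m$, apply Step 4 on $[t_j,t_{j+1}]$ to $u=\overline v_j(\mathbf x;\cdot)$ and $v(t,\cdot)=P_{t_{j+1}-t}[u_{j+1}(\mathbf y,\cdot)]$. The hypothesis at time $t_{j+1}$ follows from \eqref{term} and the induction hypothesis.

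The same induction bounds $u_j(\mathbf x)-\underline u_j(\mathbf y)$. With $e_m=\eta(1+T)+C_0T^2/m$, the case $j=0$ gives
\[
\limsup_{\e\to0}\overline Y^\e(0)-e_m\le\mathcal E^{\mathcal H}_m[F]\le\liminf_{\e\to0}\underline Y^\e(0)+e_m .
\]
Since $\underline Y^\e\le\overline Y^\e$, we conclude by letting $m\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\beta\in\{0,1\}$, $S=s(X)$ and $D(x)=\diag(e^{\beta x_1},\dots,e^{\beta x_d})$. Then $dS=D(X)\sigma(dW+\lambda\,dt)$ for a constant vector $\lambda$. For strategies with modes in $\Theta_\e$, consider the loss
\begin{equation}\label{loss}
L^a(t)=-\int_\tau^ta\cdot dS+\sum_{j\ge1,\ \tau_j\le t}\e^2k\Big(D(X(\tau_j))\frac{\alpha_j-\alpha_{j-1}}\e\Big).
\end{equation}
For $\beta=0$ this is the loss associated with \eqref{data}.

\begin{proposition}\label{prop:cons}
Under (A1)--(A3), the family \eqref{loss} is consistent with $H$.
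\end{proposition}

\begin{proof}
\textbf{Step 1.} Under the measure for which $W(t)+\lambda t$ is a Brownian motion, $\int a\cdot dS$ is a martingale. Jensen's inequality gives $\mathcal R_\tau[L^a(T)]\ge-\frac12\e^2|\lambda|^2T$, and (C0) follows.

The loss does not change if $X$ is replaced by $X-\hat x$ and each mode $\theta$ by $D(\hat x)\theta$. We may therefore assume that $\hat x=0$, and that $\Theta_\e$ is a product of $d$ sets as in (A3). Then $Q(X)=p\cdot S+\frac12S\cdot\Gamma S$, and $|D(X)-I|\le Cr_0$ on $[\tau,\tau']$. We work on $\{\tau<\tau'\}$, since (C1) and (C2) are trivial on the complement.

\textbf{Step 2.} We prove (C2) with a perturbed test function in the sense of Evans \cite{Ev}. Let $w_0$ satisfy \eqref{strict}. For small $\eta>0$, put $w=w_0/(1+\eta)$ and
\[
\rho(t)=\frac{a(t)-p-\Gamma S(t)}\e,\qquad U(t)=\exp\big(\e^{-2}\Xi^a(t)+w(\rho(t))\big).
\]
Between switches, It\^o's formula gives
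\[
\frac{dU}U=\e^{-2}\big(\tilde{\mathcal G}[w](\rho)-h\big)dt-\e^{-1}(\rho+\Gamma\nabla w(\rho))\cdot D(X)\sigma(dW+\lambda\,dt),
\]
where $\tilde{\mathcal G}$ is $\mathcal G_\Gamma$ with $D(X)\sigma$ in place of $\sigma$. The total drift, multiplied by $\e^2$, differs from $\mathcal G_\Gamma[w_0](\rho)-h$ by at most $C(\eta+r_0+\e)(1+|\rho|^2)$. By \eqref{strict}, it is nonnegative for small $\eta$, $r_0$ and $\e$.

At a switch of size $\e\zeta$, $\log U$ jumps by at least $k(D(X)\zeta)-k(\zeta)/(1+\eta)$. By (A2), this is nonnegative once $r_0$ is small. Hence $U$ is a bounded submartingale on $[\tau,\tau']$, and $\mathcal R_\tau[\Xi^a(\tau')]\ge-2\e^2\sup|w|$.

\textbf{Step 3.} We prove (C1). By Proposition \ref{prop:cell}(ii), some cycle satisfies $E[e^{\Lambda(0)+1}]\le\frac12$. Put $\tau^0=\tau$. For $n\ge0$, apply this cycle to the Brownian motion
\[
W^n(u)=\e^{-1}\big(W(\tau^n+\e^2u)-W(\tau^n)\big).
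\]
Denote the resulting objects by $\nu^n$, $\vartheta^n$ and $\Lambda^n=\Lambda^n(0)$, and put $\tau^{n+1}=\tau^n+\e^2\nu^n$. The variables $\Lambda^n$ are independent, identically distributed and independent of $\mathcal F_\tau$.

Let $[\,\cdot\,]$ denote coordinatewise rounding to $\Theta_\e$. The $n$th cycle starts in the mode $[p+\Gamma S(\tau^n)]$. At time $\tau^n+\e^2u$ it uses the mode $[p+\Gamma S(\tau^n)+\e\vartheta^n(u)]$, and it ends with a switch to $[p+\Gamma S(\tau^{n+1})]$. We enter the first cycle from mode $0$ at time $\tau$. We return to mode $0$ at time $\tau'$, or after $n_0$ cycles if this happens earlier.

Consider a completed cycle, and let $\hat S(u)=\e^{-1}(S(\tau^n+\e^2u)-S(\tau^n))$. Since $\nu^n$ and $W^n$ are bounded during the cycle, $|\hat S-\sigma W^n|\le C(r_0+\e)$ on $[0,\nu^n]$. Below, $o(1)$ denotes quantities which tend to $0$ with $\e$, uniformly in $\omega$ and $n$. By (A3), the increment of $\e^{-2}\Xi^a$ over the cycle, without switching costs, equals
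\[
\tfrac12\hat S(\nu^n)\cdot\Gamma\hat S(\nu^n)-h\nu^n-\int_0^{\nu^n}\vartheta^n\cdot d\hat S+o(1).
\]
The integral is a sum of boundedly many bounded terms, so replacing $\hat S$ by $\sigma W^n$ changes this expression by at most $C(r_0+\e)$.

At the switch corresponding to $\zeta_j$, the coordinates in which $\zeta_j$ vanishes do not move. As $\zeta_j$ takes finitely many values, the argument of $k$ in \eqref{loss} equals $D'\zeta_j$ for a diagonal matrix with $|D'-I|\le Cr_0+o(1)$. The last switch contributes at most $\gamma(1+|\vartheta^n(\nu^n)-\Gamma\sigma W^n(\nu^n)|)+Cr_0+o(1)$. By (A2), the whole increment of $\e^{-2}\Xi^a$ is therefore at most $\Lambda^n+1$ when $r_0$ and $\e$ are small.

An interrupted cycle adds at most $C$ to $\e^{-2}\Xi^a$. Leaving and re-entering mode $0$ adds at most $C/\e$, and waiting after $n_0$ cycles adds at most $C/\e^2$. Summing over the possible numbers of completed cycles, we get
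\[
E\big[\exp(\e^{-2}\Xi^a(\tau'))\big|\mathcal F_\tau\big]\le e^{C/\e}\sum_{n<n_0}2^{-n}+e^{C/\e^2}2^{-n_0}\le3e^{C/\e}
\]
for a sufficiently large $n_0=n_0(\e)$. Thus $\mathcal R_\tau[\Xi^a(\tau')]\le C\e$.
\end{proof}

\medskip
For $\beta=0$ and finite $\Theta_\e$, Proposition \ref{prop:rep} gives a unique solution of \eqref{RBSDE}, and
\[
\underline Y^\e(0)\le Y_\theta^\e(0)\le\overline Y^\e(0)+k_{\theta,0}\le\overline Y^\e(0)+\gamma(\e^2+\e|\theta|).
\]
Theorem \ref{thm:main} now follows from Propositions \ref{prop:cell}, \ref{prop:crit} and \ref{prop:cons}.

\subsection{Proof of Theorem \ref{thm:constant}}
For the constant cost, $\mathcal W$ consists of the functions in $C_b^2$ with oscillation at most $\kappa$. For $q>0$ we have
\begin{equation}\label{scale}
\mathcal G_{q\Gamma}[w(\cdot/\sqrt q)](\sqrt q\,\rho)=q\,\mathcal G_\Gamma[w](\rho).
\end{equation}
Hence $H$ is positively homogeneous.

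(i) It suffices to compute $H(\pm1)$. We put
\begin{align*}
&w_0(\rho)=\log\cosh(\overline\sigma_\kappa\rho)-\rho^2/2,&&h=\overline\sigma_\kappa^2/2,&&\text{if }\Gamma=1,\\
&w_0(\rho)=\log\cos(\underline\sigma_\kappa\rho)+\rho^2/2,&&h=-\underline\sigma_\kappa^2/2,&&\text{if }\Gamma=-1 .
\end{align*}
In both cases $\mathcal G_\Gamma[w_0]=h$. Moreover $w_0$ is even, $w_0''(0)>0$, and $w_0'$ is strictly concave for $\rho>0$. By \eqref{band}, $w_0$ increases from $0$ to its maximum $\kappa$ on an interval $[0,\rho^*]$.

Let $w\in\mathcal W$. Since $w(\pm\rho^*)-w(0)\le\kappa$, the function $w-w_0$ attains its maximum over $[-\rho^*,\rho^*]$ at an interior point. There $\mathcal G_\Gamma[w]\le\mathcal G_\Gamma[w_0]$, and so $H(\Gamma)\le h$.

Conversely, extend $w_0$ by the constant $\kappa$ outside $[-\rho^*,\rho^*]$. The extension has a Lipschitz derivative. From $w_0'(\rho^*)=0$ and $w_0''(\rho^*-)\le0$ we get $h\le\frac12\Gamma+\frac12(\rho^*)^2$. Thus $\mathcal G_\Gamma[w_0]\ge h$ almost everywhere, and mollification gives $H(\Gamma)\ge h$.

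So \eqref{PDE} is the $G$-heat equation. By the representation of Denis, Hu and Peng \cite{DHP}, $\mathcal E_m^H[F]$ is the supremum in (i) with $\int v\,dW$ replaced by its linear interpolation on the grid. By the Burkholder--Davis--Gundy inequality, the uniform distance between the two paths has fourth moment at most $C/m$, uniformly in $v$. The formula follows from (A4).

(ii) Let $\lambda_l$ be the eigenvalues of $\Gamma$ and $e_l$ an orthonormal basis of eigenvectors. For $w(\rho)=\sum_lw_l(\rho\cdot e_l)$ we have $\mathcal G_\Gamma[w](\rho)=\sum_l\mathcal G_{\lambda_l}[w_l](\rho\cdot e_l)$. Taking each $w_l$ with oscillation at most $\kappa/d$, we obtain from (i) that
\[
H(\Gamma)\ge\tfrac12\overline\sigma_{\kappa/d}^2\tr\Gamma^+-\tfrac12\underline\sigma_{\kappa/d}^2\tr\Gamma^- .
\]
Since $\log\cosh x\le|x|$ and $\log\cos x\le0$, \eqref{band} implies $\overline\sigma_\kappa^2\ge2\kappa$ and $\underline\sigma_\kappa^2\le\pi^2/(8\kappa)\le2/\kappa$. This gives the bound.

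(iii) Now $\mathcal W$ consists of the $1$-Lipschitz functions in $C_b^2$ with oscillation at most $\kappa$. For large $\Gamma>0$, the mollifications of $w_0(\cdot/\sqrt\Gamma)$ are $1$-Lipschitz. By (i) and \eqref{scale}, $H(\Gamma)=\frac12\overline\sigma_\kappa^2\Gamma$ for such $\Gamma$.

For small $\Gamma>0$, take $w_0$ and $\rho^*$ associated with $\kappa/2$. Every $w\in\mathcal W$ satisfies $w(\pm\rho^*\sqrt\Gamma)-w(0)\le\rho^*\sqrt\Gamma\le\kappa/2$. The maximum argument in (i) then gives $H(\Gamma)\le\frac12\overline\sigma_{\kappa/2}^2\Gamma<\frac12\overline\sigma_\kappa^2\Gamma$. A convex function lies above its tangent lines, so $H$ is not convex. For a concave function with $H(0)=0$, the ratio $H(\Gamma)/\Gamma$ is nonincreasing, so $H$ is not concave either.

Finally, let $f$ be smooth and bounded with bounded derivatives, and let $f_1\in C_b^2$ be uniformly within $\delta/2$ of $H(f'')$. For small $t$, comparison shows that $P_tf$ lies between $f+t(f_1-\delta)$ and $f+t(f_1+\delta)$. For $F_n(\omega)=f(\omega(T/n))$ we therefore have
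\[
\mathcal E^H[F_n]=P_{T/n}f(0)=f(0)+\tfrac TnH(f''(0))+o(1/n).
\]
Convexity or concavity of $\mathcal E^H$ would thus pass to $H$.

\subsection{Proof of Theorem \ref{thm:converse}}
Here $X=W$ and $\beta=0$. Proposition \ref{prop:rep} gives a unique solution, and $\underline Y^\e(0)\le Y_i^\e(0)\le\overline Y^\e(0)+\e$. By Proposition \ref{prop:crit}, it suffices to prove consistency with $G$. We take $r_0=1$.

Let $h>G(\Gamma)$. For small $\e$ there is a mode $i=(\theta,A)$ within $C\e^2$ of $(p-\Gamma\hat x,\Gamma)$. The round trip which holds this mode on $[\tau,\tau']$ satisfies
\[
\Xi^a(\tau')\le2\e+\int_\tau^{\tau'}(\nabla Q(W)-\mu_i)dW+\big(G(A)+\tfrac12\tr(\Gamma-A)-h\big)(\tau'-\tau).
\]
The integrand is bounded by $C\e^2$, and the last term is nonpositive for small $\e$. Hence $\mathcal R_\tau[\Xi^a(\tau')]\le2\e+C\e^2$, which proves (C1).

Now let $h<G(\Gamma)$, and choose $\eta>0$ with $G(\Gamma-\eta I)>h$. Let $H_\e$ be the function \eqref{H} for $\sigma=I$ and the constant cost $\kappa=1/\e$. By Theorem \ref{thm:constant}(ii), every mode $(\theta,A)$ satisfies
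\[
G(A)+H_\e(\Gamma-A)\ge G(A)+\frac1{d\e}\tr(\Gamma-A)^+-C\sqrt\e .
\]
If $A\ge\Gamma-\eta I$, then $G(A)\ge G(\Gamma-\eta I)$. Otherwise $\tr(\Gamma-A)^+>\eta$, while $G(A)\ge-\e^{-1/2}$. In both cases the right-hand side exceeds $h$ for small $\e$, uniformly in the mode. Thus there are $w_A\in C_b^2$ with
\[
0\le w_A\le1/\e,\qquad G(A)+\mathcal G_{\Gamma-A}[w_A]\ge h .
\]
For a strategy with current mode $(\theta,A)$, put
\[
\rho(t)=\e^{-1}\big(\theta+AW(t)-\nabla Q(W(t))\big),\qquad U(t)=\exp\big(\e^{-2}\Xi^a(t)+w_A(\rho(t))\big).
\]
Between switches and before $T_\e$,
\[
\frac{dU}U=\e^{-2}\big(G(A)+\mathcal G_{\Gamma-A}[w_A](\rho)-h\big)dt-\e^{-1}\big(\rho+(\Gamma-A)\nabla w_A(\rho)\big)\cdot dW .
\]
The drift is nonnegative and the integrand is bounded. A switch adds $1/\e$ to $\e^{-2}\Xi^a$, and it lowers $w_A(\rho)$ by at most $1/\e$. Hence $U$ is a submartingale, and $\mathcal R_\tau[\Xi^a(\tau')]\ge-\e$ whenever $\tau'\le\tau\vee T_\e$. This proves (C2).

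To prove (C0), apply the last estimate with $Q=0$, $h=-\delta/(2T)$ and $\tau'=\tau\vee(T\wedge T_\e)$. The loss does not decrease after $T_\e$, so $\mathcal R_\tau[L^a(T)]\ge-\e-\delta/2$. The proof is complete.

\section{Exponential hedging with nonconvex transaction costs}
We now consider a Black--Scholes market with zero interest rate and $d$ stocks with prices $e^{X_1},\dots,e^{X_d}$. An agent with risk aversion $\e^{-2}$ sells the claim $F(X)$ and holds a portfolio in $\Theta_\e$. The choice $\Theta_\e=\R^d$ is allowed. A trade whose cash amounts form the vector $\zeta$ costs $\e^2k(\zeta/\e)$. For example,
\[
k(\zeta)=\sum_{l=1}^d\big(\kappa_l\mathbf 1_{\{\zeta_l\ne0\}}+\lambda_l|\zeta_l|\big)
\]
corresponds to a fixed fee $\e^2\kappa_l$ and a proportional rate $\e\lambda_l$ for stock $l$.

The trading loss is \eqref{loss} with $\beta=1$. The exponential indifference price of the claim is $V_\e(F)-V_\e(0)$, where
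\[
V_\e(F)=\inf_{a:\ \alpha_0=0}\e^2\log E\Big[\exp\big(\e^{-2}(F(X)+L^a(T))\big)\Big].
\]
Condition (A4) covers, for instance, basket, Asian and lookback puts with a fixed strike.

\begin{theorem}
Suppose that (A1)--(A4) hold, and let $\mathcal H(p,A)=H(A-\diag p)$.
\begin{itemize}
\item[(i)] The indifference price converges to $\mathcal E^{\mathcal H}[F]$ as $\e\to0$.
\item[(ii)] If the claim is a function $f$ of the terminal stock prices, the limit is $U(0,1,\dots,1)$, where $U$ is the viscosity solution of
\[
\partial_tU+H\big(\diag(y)\nabla^2U\diag(y)\big)=0,\qquad U(T,y)=f(y),\qquad y\in(0,\infty)^d,
\]
which is bounded and uniformly continuous in $(t,\log y)$.
\item[(iii)] If $d=1$, $\sigma>0$ and each trade costs the fixed fee $\kappa\e^2$, the equation in (ii) is the Black--Scholes--Barenblatt equation with volatility interval $[\underline\sigma_\kappa\sigma,\overline\sigma_\kappa\sigma]$.
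\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $V_\e(F)=\overline Y^\e(0)$ and $\mathcal E^{\mathcal H}[0]=0$. The assertion follows from Propositions \ref{prop:crit} and \ref{prop:cons} with $\beta=1$.

(ii) This is \eqref{PDE} after the change of variables $y_l=e^{x_l}$.

(iii) For $d=1$, the operator $\mathcal G_\Gamma$, and hence $H$, is proportional to $\sigma^2$. It remains to apply Theorem \ref{thm:constant}(i).
\end{proof}

\begin{remark}
For proportional costs, (ii) is the limit studied in \cite{BS,Hy}. By (iii), the uncertain volatility prices of Avellaneda, Levy and Par\'as \cite{ALP} arise in a market whose volatility is known. The width of the interval, relative to $\sigma$, depends only on the product $\kappa$ of the fee and the risk aversion.
\end{remark}

\end{document}
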